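# When Rankings Reveal Values in Dynamic Fair Division

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items arrive one at a time and must be allocated on arrival among $n$ agents whose additive values come from an unknown distribution. The algorithm can only ask an agent to compare the new item with single items she already holds. For nonidentical agents, this restriction is known to impose a constant efficiency loss on envy-free algorithms. We show that, over all positive Lipschitz densities on the unit cube, no such algorithm guarantees more than the trivial $1/n$ approximation to Pareto efficiency. Our main result is that, for $n\ge3$, the loss vanishes once an independent common component is added to the values, however small that component is. Comparisons then reveal each agent's *cardinal* values up to scale. A polynomial-time algorithm that knows nothing about the distribution is envy-free and $(1-\varepsilon)$-Pareto optimal with high probability, and converges at a polynomial rate. The result allows any number of hidden common attributes with generic positive weights, and dependent, nonidentical residual tastes. It assumes regular densities on boxes and values whose range starts at zero. A variant needs only a memory size that does not grow with time.

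**Keywords:** online allocation • fairness • ordinal information • learning

## 1. Introduction

A food rescue service must place each donation as soon as it appears. It would like no recipient to prefer another's share, and it would like there to be no reallocation that makes everyone much better off. When recipients report numerical values and those values are stochastic, the two goals are compatible (Dickerson et al. 2014, Zeng and Psomas 2020, Bai and Gölz 2022). Numerical values, however, are hard to obtain.

Benadè, Halpern, and Psomas (2025), henceforth BHP, ask how much is lost if recipients only compare the current item with items they received earlier. When agents are statistically identical, they show that asymptotically nothing is lost. Equal ranks then mean equal values, so the algorithm never needs to know what the values are. When agents are independent but not identical, their envy-free algorithms achieve a $1/e$ approximation to Pareto efficiency, and they prove that no algorithm can guarantee more than about $0.809$.

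The reason for the loss seems fundamental. Efficiency depends on how much an agent prefers one item to another, and an increasing transformation of her values changes none of her comparisons. BHP accordingly suggest richer queries, such as comparisons between bundles.

In this paper we show that richer queries are often unnecessary. One agent's comparisons say nothing about the intensity of her preferences. But if values have a common component, such as the quality of a donation, her comparisons together with those of two other agents determine her values up to a positive affine map.

### 1.1. Our Contribution

We first show that the worst case is far more severe than the bound for independent agents suggests. For every $n\ge2$, no ordinal algorithm that is envy-free with high probability beats a $1/n$ approximation to Pareto efficiency over all positive Lipschitz densities on $[0,1]^n$ (Theorem 1). Every envy-free allocation achieves $1/n$.

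Our main result concerns the *attribute model*, in which agent $i$'s value for an item is
$$V_i=\langle a_i,Z\rangle+E_i .$$
Here $Z\in[0,1]^d$ is a vector of hidden attributes, the weights $a_i$ are positive and generic, and the residual vector $E$ is independent of $Z$. The residuals may be nonidentical and dependent on one another. We assume density bounds on boxes, a Lipschitz density if the residuals are dependent, and that each agent's range of values starts at zero.

For $n\ge3$, Algorithm 1 learns the values up to scale. It agrees with an ideal full-information algorithm on all but $O(T^{1-1/(3d+3)})$ of the first $T$ items. It is therefore envy-free and nearly maximizes Nash welfare with high probability (Theorem 2). It runs in polynomial time, makes $O(\log T)$ comparisons per agent and item, and is not told $d$, the weights, or any bound on the densities.

Together, the two theorems exhibit a discontinuity. Take any distribution from Theorem 1 with $n\ge3$, and add to all agents' values one shock drawn uniformly from $[0,\sigma]$. For $\sigma=0$, the guarantee over this class is at most $1/n$. For every $\sigma>0$, it is $1-\varepsilon$ for all $\varepsilon>0$.

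The algorithm looks at the items on which two agents $j$ and $\ell$ disagree the most. For such an item, $j$'s residual is near its maximum and $\ell$'s is near its minimum, so their ranks pin down the hidden attributes. As we move along this frontier of disagreement, a third agent's values run through shifted copies of a single distribution. We see only her ranks. However, up to affine maps, only one increasing relabeling of those ranks makes the distributions shifted copies of each other, and a linear program finds it.

We then limit the number of items an agent must remember. In the same model, a memory size that depends only on the distribution and $\varepsilon$ suffices (Theorem 3). We also answer a question from Section 6.1 of BHP: in their common-noise model, a memory of one item gives envy-freeness and a $1/3-\varepsilon$ approximation to welfare (Theorem 4).

Finally, we show that the assumption about zero cannot simply be dropped (Theorem 5). It is not needed when the common component is a hidden *size* that multiplies the values, provided that the ratio of the largest to the smallest size is known (Theorem 6).

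### 1.2. Related Work

BHP is the closest work. We use its query model, its alternation of sampling and ranking phases, and its method of counting disagreements with an ideal algorithm. Our ideal algorithm is the market equilibrium rule of Eisenberg and Gale (1959), which Gao et al. (2021) learn online from cardinal reports.

Halpern and Shah (2021) and Garg et al. (2025) bound the worst-case efficiency of fair ordinal rules in static problems. Dang et al. (2026) study inaccurate cardinal reports and, in one application, estimate values from Bradley–Terry–Luce comparisons. There, intensity is revealed by a known model of response errors, whereas our comparisons are deterministic. Bai et al. (2022) show that perturbing utilities helps envy-free allocations exist. In our setting, a perturbation changes what can be learned.

The principle that additive structure turns an ordering into a cardinal scale comes from measurement theory (Luce and Tukey 1964, Levine 1970). Kruskal (1965) fits a monotone transformation to make a table additive, and our Lemma 5 is a stability statement in the tradition of Hyers (1941). In that literature, as in transformation regression (Horowitz 1996), the factors are observed.

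With latent factors, identification results typically rest on independent sources or conditionally independent measurements (Taleb and Jutten 1999, Hu and Schennach 2008, Gassiat et al. 2022). Conditioning on extreme observations is a familiar device (Heckman 1990), and Babaie-Zadeh et al. (2002) use the boundary of a support to undo nonlinear distortions. We combine these ideas to obtain finite-sample bounds from ranks when the residuals are dependent and the attributes may outnumber the agents.

## 2. Preliminaries

There are $n$ agents. In round $t$, an item arrives with a value vector $(v_{1,t},\dots,v_{n,t})$ drawn independently from an unknown distribution $D$, and it is allocated irrevocably. We write $V$ for a generic draw. Values are additive, and $A_i$ denotes the bundle of agent $i$ after $T$ rounds.

A distribution on a box is *regular* if it has a density that lies between two positive constants there, and either its coordinates are independent or its density is Lipschitz on the box.

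**Definition 1.** In the **attribute model**, $V_i=\langle a_i,Z\rangle+E_i$, where:

1. $Z$ takes values in $[0,1]^d$, with $d\ge1$, and its density is bounded below by a positive constant there.
2. $E$ is independent of $Z$ and is regular on a box $\prod_i[0,b_i]$.
3. All weights $a_{ih}$ are positive, and for any two agents $j\neq\ell$ the $d$ ratios $a_{\ell h}/a_{jh}$ are distinct.

The condition on ratios is vacuous for $d=1$, and holds for almost all weights in general. BHP's *common-noise model* has $d=1$, equal weights, and i.i.d. residuals, and allows a common shift of all values.

Let $L_i=\sum_h a_{ih}$. Comparisons, envy-freeness, approximate Pareto optimality, and Nash welfare ratios do not change when one agent's values are rescaled. In the analysis we therefore take $L_i+b_i=1$, so that $V_i$ has support $[0,1]$. Its CDF is $F_i$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $n$ and $D$.

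We use three consequences of Definition 1.

* **(F1)** $V$ has a bounded density, because $E$ does.
* **(F2)** $V_i$ falls in any given subinterval of $[0,1]$ of length $\delta$ with probability $\Omega(\delta^{d+1})$. Indeed, the preimage of the interval contains a cube of side $\Omega(\delta)$ in the range of $(Z,E_i)$.
* **(F3)** For distinct $i,j,\ell$, let $e_{x,x'}(u)$ be the $u$-quantile of $E_i$ given $(E_j,E_\ell)=(x,x')$. This function is Lipschitz in $(x,x',u)$, because the conditional density is bounded below and is Lipschitz (or constant) in $(x,x')$.

### 2.1. Ordinal Information

An algorithm is *ordinal* if it learns about values only through comparisons of two single items by one agent. Agents answer truthfully. Our algorithms compare the current item only with items that the same agent has received. The *memory size* is the number of such items she must keep available.

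A *reporting function* is a nondecreasing map $\rho$ from $[0,1]$ onto a finite set of integers. The main example counts how many of an agent's reference items are worth less than a given value. We call $\rho$ *$\delta$-fine* if $\rho(y)=\rho(y')$ implies $|y-y'|\le\delta$. A set is *$\delta$-dense* in an interval if every point of the interval is within $\delta$ of it.

### 2.2. Fairness and Efficiency Notions

An allocation is *envy-free* (EF) if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. It is *$\alpha$-Pareto optimal* ($\alpha$-PO) if no allocation Pareto dominates the utility vector $(v_i(A_i)/\alpha)_i$. Its *welfare* is $\sum_i v_i(A_i)$, and its *Nash welfare* is $(\prod_i v_i(A_i))^{1/n}$. An allocation whose Nash welfare is positive and at least $\alpha$ times the maximum is $\alpha$-PO. A property holds *with high probability* if its probability tends to one as $T\to\infty$, with $D$ fixed.

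## 3. An Ideal Value-Based Algorithm

In this section, $D$ is any distribution on $[0,1]^n$ with a bounded density. The arguments are standard, and we give them in the form needed later. For $w\in(0,\infty)^n$, let
$$\Phi(w)=\mathbb E\big[\max_i w_iV_i\big]-\sum_i\log w_i .$$
This function is strictly convex. Its first term is at least $\frac1n\sum_i w_i\mathbb E[V_i]$, so it has a unique minimizer $w^*$.

The *ideal algorithm* gives each item to the agent with the largest $w_i^*v_{i,t}$, who is said to *win* it. An item is *$\gamma$-close* if $|w_i^*v_{i,t}-w_j^*v_{j,t}|\le\gamma$ for some $i\ne j$. This has probability $O(\gamma)$. If values and weights are known to within $\gamma$, using the estimates changes the recipient only for $O(\gamma)$-close items.

**Lemma 1.** *For all sufficiently small $\gamma>0$, the following holds with probability at least $1-2n^2e^{-2\gamma^2T}$. Every allocation that differs from the ideal one on at most $\gamma T$ items is EF and is a $1-O(\gamma)$ approximation to Nash welfare.*

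*Proof.* Ties have probability zero, so $\Phi$ is differentiable. Optimality of $w^*$ gives
$$w_i^*\,\mathbb E[V_i\,\mathbb I\{i\text{ wins}\}]=1. \tag{1}$$
Hence, for $j\neq i$,
$$w_i^*\,\mathbb E[V_i\,\mathbb I\{j\text{ wins}\}]<w_j^*\,\mathbb E[V_j\,\mathbb I\{j\text{ wins}\}]=1 .$$

Let $A^*$ be the ideal allocation. By Hoeffding's inequality, all $n^2$ quantities $v_i(A_j^*)$ are within $\gamma T$ of their means with the stated probability. Moving $\gamma T$ items changes each by at most $\gamma T$. The resulting allocation $A$ is therefore EF for small $\gamma$, and $w_i^*v_i(A_i)\ge(1-O(\gamma))T$ for all $i$. Every allocation $B$ satisfies
$$\sum_iw_i^*v_i(B_i)\le\sum_iw_i^*v_i(A_i^*)\le n(1+O(\gamma))T .$$
The inequality of arithmetic and geometric means completes the proof. □

Given estimates $\hat v_{i,t}$ for $k$ items, call $\hat w$ *fitted weights* if it minimizes
$$\hat\Phi(w)=\frac1k\sum_{t=1}^k\max_iw_i\hat v_{i,t}-\sum_i\log w_i$$
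over $[1/k,k]^n$ to within $1/k$. This is a convex program.

**Lemma 2.** *Let $\gamma\ge k^{-1/6}$ be sufficiently small. With probability $1-\exp(-\Omega(k^{2/3}))$ over $k$ items, all estimates with $|\hat v_{i,t}-v_{i,t}|\le\gamma$ give fitted weights with $\|\hat w-w^*\|=O(\gamma)$.*

*Proof.* By Hoeffding's inequality, with the stated probability only an $O(\gamma)$ fraction of the items are $O(\gamma)$-close, and the sample version of (1) holds to within $O(\gamma)$.

Assign each item to an agent maximizing $w_i^*\hat v_{i,t}$, and let $B_i$ be the set assigned to $i$. The vector $g$ with $g_i=\frac1k\sum_{t\in B_i}\hat v_{i,t}-1/w_i^*$ is a subgradient of $\hat\Phi$ at $w^*$, and $\|g\|=O(\gamma)$. The term $-\sum_i\log w_i$ is strongly convex on a fixed ball around $w^*$. On that ball, for a constant $c>0$,
$$\hat\Phi(w)-\hat\Phi(w^*)\ge c\|w-w^*\|^2-\|g\|\,\|w-w^*\| .$$
For a large constant $C$, the right side exceeds $\gamma^2\ge1/k$ when $\|w-w^*\|=C\gamma$. By convexity, the left side also exceeds $1/k$ at every greater distance. Since $w^*\in[1/k,k]^n$, the claim follows. □

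## 4. Unbounded Memory

We begin with what happens in the absence of a common component. The following bound holds even for offline algorithms that see every agent's ranking of all items.

**Theorem 1.** *Let $n\ge2$ and $\alpha>1/n$. No ordinal algorithm is EF and $\alpha$-PO with high probability for every distribution with a positive Lipschitz density on $[0,1]^n$.*

*Proof.* Choose $\varepsilon>0$ with $(1-\varepsilon)n\alpha>1$. For $h=1,\dots,n$, let
$$g_h(u)=(1-\zeta)u^{N^h}+\zeta u,\qquad J_h=\big[1-N^{-h+1/2},\,1-N^{-h-1/2}\big),\qquad \mu_h=\int_0^1g_h .$$
The intervals $J_h$ are disjoint. Taking the integer $N$ large and then $\zeta>0$ small gives $\int_{J_h}g_h\ge(1-\varepsilon)\mu_h$ for all $h$. Let $\lambda$ be a common Lipschitz constant of the $g_h$.

Draw $Y$ uniformly from $[0,1]$. Given $Y$, draw $U_1,\dots,U_n$ independently with density proportional to $e^{-|u-Y|/\eta}$ on $[0,1]$. Then $\mathbb E|U_i-Y|\le\eta$. In instance $I_h$, for $1\le h\le n$, agent $i$ has value $g_h(U_i)$. In instance $I_0$, she has value $g_i(U_i)$. Each $g_h$ is a smooth bijection of $[0,1]$ with positive derivative, so all these instances have positive Lipschitz densities. They induce the same rankings, so we may couple the runs to produce a single allocation $A$.

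Write $G_h(S)=\sum_{t\in S}g_h(Y_t)$. With high probability, $\sum_t|g_h(U_{i,t})-g_h(Y_t)|\le2\lambda\eta T$ for all $i,h$. If $A$ is EF in $I_h$, then nobody envies agent $h$, so $G_h(A_i)\ge G_h(A_h)-4\lambda\eta T$ for all $i$. Summing over $i$ gives
$$G_h(A_h)\le(\mu_h/n+4\lambda\eta+o(1))T .$$
In $I_0$, each agent $h$ therefore has utility at most $(\mu_h/n+6\lambda\eta+o(1))T$. Giving her the items with $Y_t\in J_h$ would yield at least $((1-\varepsilon)\mu_h-2\lambda\eta-o(1))T$. For small $\eta$, this improves every agent by a factor greater than $1/\alpha$. □

Our main result shows that an independent common component removes the entire loss. From now on, let $\kappa=1/(3d+3)$.

**Theorem 2.** *In the attribute model with $n\ge3$, the following hold with probability $1-\exp(-\Omega(T^{1/20}))$.*

1. *Algorithm 1 differs from the ideal algorithm on $O(T^{1-\kappa})$ of the first $T$ items.*
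2. *Its allocation is EF, is a $1-O(T^{-\kappa})$ approximation to Nash welfare, and is $(1-O(T^{-\kappa}))$-PO.*

*The algorithm uses no information about $D$, runs in polynomial time, and makes $O(\log T)$ comparisons per agent and item.*

The algorithm runs in epochs of doubling length. Each epoch learns a map $\theta_i$ from agent $i$'s reports to her values, and the next epoch uses it.

**Algorithm 1** (EF + $(1-\varepsilon)$-PO)

For epoch $k=2,4,8,\dots$:

* **Sampling Phase** ($n\lceil\sqrt k\rceil$ items). Deal $\lceil\sqrt k\rceil$ reference items to each agent in a fixed order. Let $\rho_i^k(y)$ be the number of these items that agent $i$ holds and values below $y$.
* **Ranking Phase** ($k$ items). For each item $t$, elicit $\rho_i^k(v_{i,t})$ and $\rho_i^{k/2}(v_{i,t})$ from every agent by binary search. Give the item to an agent maximizing $w_i^{k/2}\,\theta_i^{k/2}(\rho_i^{k/2}(v_{i,t}))$. In the first epoch, elicit only $\rho_i^k$ and allocate arbitrarily.
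* **Update.** Compute each $\theta_i^k$ by applying Algorithm 2 to the reports $\rho^k$ from the ranking phase. Let $w^k$ be fitted weights for the estimates $\theta_i^k(\rho_i^k(v_{i,t}))$.

**Algorithm 2** (Calibration of Agent $i$)

The input is all agents' reports on $k$ items. Let $j=i+1$ and $\ell=i+2$ modulo $n$. Let $m=\lceil k^{2/5}\rceil$ and $m'=\lceil k^{3/5}\rceil$.

1. List the items from best to worst by $j$'s reports, and let $P_r$ be the first $r$ items. List them from worst to best by $\ell$'s reports, and let $N$ be the first $m'$ items. Break ties by arrival time.
2. For $r=m',\dots,k$, let $G_r$ be the $m$ items of $P_r$ that come first in $\ell$'s list. *Keep* $r$ unless $G_r\subseteq N$.
3. For each kept $r$ and each $s\le m$, let $c_{rs}$ be the $s$-th smallest of $i$'s reports on $G_r$.
4. Find a nondecreasing map $\theta$ from $i$'s possible reports to $[0,1]$, and numbers $p_r,q_s$, that minimize
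$$\max_{r,s}|\theta(c_{rs})-p_r-q_s|\quad\text{subject to}\quad\theta(\min c_{rs})=0,\quad\theta(\max c_{rs})=1 .$$
5. Return $\theta$. If no $r$ is kept or the program is infeasible, return $\theta\equiv1$.

Step 4 is a linear program. To analyze Algorithm 2, put $\delta=k^{-\kappa}$ and assume that $k$ is large. Then
$$\delta\ge k^{-1/6},\qquad\delta^{d+1}=k^{-1/3},\qquad\delta^{d+2}\ge k^{-1/2}.$$
In Lemmas 3, 4, and 6, the input consists of $k$ independent items from the attribute model, observed through fixed $\delta$-fine reporting functions.

The first lemma says that, within a kept group, the attributes and the residuals of $j$ and $\ell$ are nearly constant.

**Lemma 3.** *With probability $1-\exp(-\Omega(k^{1/15}))$, there are numbers $x_r\in[0,L_i]$, one for each kept $r$, that are $O(\delta)$-dense in $[0,L_i]$ and such that every item of $G_r$ satisfies*
$$\langle a_i,Z\rangle=x_r+O(\delta),\qquad E_j=b_j-O(\delta),\qquad E_\ell=O(\delta).$$

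*Proof.* Represent an item by its point $\omega=(Z,E_j,E_\ell)$ in the box $\mathcal B=[0,1]^d\times[0,b_j]\times[0,b_\ell]$, with the maximum norm. Moving $\omega$ by $\delta$ changes $v_j$ and $v_\ell$ by at most $2\delta$.

*The frontier.* For $y\in[b_j,1]$, let
$$\Lambda(y)=\min\{v_\ell(\omega):\omega\in\mathcal B,\ v_j(\omega)\ge y\}.$$
This is a fractional knapsack problem. An optimal point has $E_j=b_j$ and $E_\ell=0$, and fills the attributes in increasing order of $a_{\ell h}/a_{jh}$. These ratios are positive and distinct, so the optimum $\omega(y)=(z(y),b_j,0)$ is unique. Both $z$ and $\Lambda$ are Lipschitz. Moreover, $z(b_j)=\mathbf 0$, $z(1)=\mathbf 1$, $\Lambda(1)=L_\ell$, and $\Lambda(y)=\Omega(y-b_j)$.

Hoffman's (1952) bound states that the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The constant depends only on the constraint matrix. Applied to the set of optimal points, it shows that, uniformly in $y$ and $\omega\in\mathcal B$,
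$$v_j(\omega)\ge y-\gamma\ \text{ and }\ v_\ell(\omega)\le\Lambda(y)+\gamma\quad\Longrightarrow\quad\|\omega-\omega(y)\|=O(\gamma). \tag{2}$$

*The sample.* With the stated probability, the following events all hold.

* (a) Every point of $\mathcal B$ has at least $m$ items within distance $\delta$.
* (b) Every subinterval of $[0,1]$ of length $\delta$ contains more than $m'$ of $j$'s values and more than $m'$ of $\ell$'s values.
* (c) $P_{m'}$ contains $m$ items with $E_\ell\le\delta$, and $N$ contains $m$ items with $E_j\ge b_j-\delta$.

For (a), partition $\mathcal B$ into cells with sides between $\delta/2$ and $\delta$. Each has expected count $\Omega(k\delta^{d+2})=\Omega(k^{1/2})$. For (b), partition $[0,1]$ into intervals with lengths between $\delta/4$ and $\delta/2$. By (F2), each has expected count $\Omega(k^{2/3})$.

For (c), condition on $(Z,E_j)$ for all items, which determines $P_{m'}$. Each of its items independently has $E_\ell\le\delta$ with probability $\Omega(\delta)$, so the expected count is $\Omega(\delta m')=\Omega(k^{13/30})$. The claim about $N$ is symmetric. In each case the expectation exceeds the required count by a power of $k$, so Chernoff bounds and a union bound apply.

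*Kept groups lie near the frontier.* Let $y_r$ be the $r$-th largest of $j$'s values. By fineness, every item of $P_r$ has $v_j\ge y_r-\delta$, and every item with $v_j>y_r+\delta$ is in $P_r$.

Suppose $r$ is kept. Then $y_r\ge b_j-2\delta$. Otherwise the $m$ items of $N$ given by (c) would lie in $P_r$, forcing $G_r\subseteq N$. Let $\bar y_r=\max(y_r,b_j)$. Every item of $G_r$ has $v_j\ge\bar y_r-3\delta$.

We claim that $P_r$ contains $m$ items with $v_\ell\le\Lambda(\bar y_r)+O(\delta)$. If $\bar y_r+4\delta\le1$, take the items that (a) provides near $\omega(\bar y_r+4\delta)$. They have $v_j\ge\bar y_r+2\delta$, so they belong to $P_r$. Otherwise, take the items of $P_{m'}\subseteq P_r$ given by (c), which have $v_\ell\le\Lambda(1)+\delta$. In both cases the claim follows because $\Lambda$ is Lipschitz.

Since $\ell$'s reports are $\delta$-fine, every item of $G_r$ has $v_\ell\le\Lambda(\bar y_r)+O(\delta)$. By (2), it lies within $O(\delta)$ of $\omega(\bar y_r)$. Set $x_r=\langle a_i,z(\bar y_r)\rangle$.

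*Kept groups cover the frontier.* Let $C$ be a large constant and let $y\in[b_j+C\delta,1-2\delta]$. By (b), there is an $r>m'$ with $y_r\in[y-\delta,y]$. Every item of $P_r$ has $v_\ell\ge\Lambda(y-2\delta)>2\delta$. Also by (b), more than $m'$ items have $v_\ell\le\delta$, and these precede all of $P_r$ in $\ell$'s list. Hence $P_r\cap N=\emptyset$, and $r$ is kept. The map $y\mapsto\langle a_i,z(y)\rangle$ is Lipschitz and onto $[0,L_i]$, so the $x_r$ are $O(\delta)$-dense. □

Let $y_{rs}$ be the $s$-th smallest of agent $i$'s true values on $G_r$, so that $c_{rs}=\rho_i(y_{rs})$. We next show that this unobserved table is nearly additive.

**Lemma 4.** *Let $e_s=e_{b_j,0}(s/m)$. These numbers are $O(\delta)$-dense in $[0,b_i]$. With probability $1-\exp(-\Omega(k^{1/15}))$, the conclusion of Lemma 3 holds and $y_{rs}=x_r+e_s+O(\delta)$ for all kept $r$ and all $s\le m$.*

*Proof.* The first claim follows from (F3) and $1/m\le\delta$.

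Write $E_{i,t}=e_{E_{j,t},E_{\ell,t}}(U_t)$. The $U_t$ are independent, uniform on $[0,1]$, and independent of the points $\omega_t$. Condition on these points, which determine the groups, and assume the conclusion of Lemma 3. By (F3), every $t\in G_r$ has
$$v_{i,t}=x_r+e_{b_j,0}(U_t)+O(\delta).$$
By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the empirical CDF of $m$ independent uniform variables is uniformly within $\delta$ of the identity, except with probability $2e^{-2m\delta^2}$. In that case their $s$-th smallest is within $\delta$ of $s/m$ for every $s$. We have $m\delta^2\ge k^{1/15}$, and there are at most $k$ groups. A union bound and (F3) finish the proof. □

The next lemma is deterministic. It says that only the true scale makes such a table nearly additive.

**Lemma 5.** *Fix $L,b>0$ with $L+b=1$. Let $(x_r)$ and $(e_s)$ be finite $\gamma$-dense families in $[0,L]$ and $[0,b]$, and let $y_{rs}\in[0,1]$ satisfy $|y_{rs}-x_r-e_s|\le\gamma$. Suppose $\varphi:[0,1]\to[0,1]$ is nondecreasing, $\varphi(\min y_{rs})=0$, $\varphi(\max y_{rs})=1$, and $|\varphi(y_{rs})-p_r-q_s|\le\gamma$ for all $r,s$. Then*
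$$\sup_y|\varphi(y)-y|=O(\gamma)\qquad\text{and}\qquad\max_rp_r-\min_rp_r=L+O(\gamma),$$
*with constants depending only on $L$.*

*Proof.* We may assume that $\gamma$ is small. Define $p$ on $[0,L]$ by $p(x)=p_r$ for a nearest $x_r$, and define $q$ on $[0,b]$ likewise. For each $(x,e)$, some table entry $y$ lies within $3\gamma$ of $x+e$ and has $|\varphi(y)-p(x)-q(e)|\le\gamma$. Hence $p$ and $q$ each vary by at most $1+2\gamma$. Monotonicity of $\varphi$ also gives
$$x+e\ge x'+e'+6\gamma\quad\Longrightarrow\quad p(x)+q(e)\ge p(x')+q(e')-2\gamma. \tag{3}$$

*Step 1: there are no large jumps.* If $|x-x'|\le6\gamma$, then (3) gives
$$q(e+12\gamma)-q(e)\ge p(x)-p(x')-2\gamma$$
for every $e\in[0,b-12\gamma]$. Summing over $\lfloor b/(12\gamma)\rfloor$ consecutive steps shows that $p(x)-p(x')\le O(\gamma)$. By symmetry, both $p$ and $q$ change by $O(\gamma)$ over distances of at most $6\gamma$.

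*Step 2: equal sums have nearly equal images.* Suppose $x+e=x'+e'$. If this sum is at most $1/2$, one of $x,e$ can be raised by $6\gamma$ within its range. Otherwise, one of $x',e'$ can be lowered by $6\gamma$. Apply (3) and Step 1, and then exchange the two pairs. This gives
$$p(x)+q(e)=p(x')+q(e')+O(\gamma). \tag{4}$$

*Step 3: $p$ and $q$ are nearly affine.* By (4), $p(x+h)-p(x)=q(h)-q(0)+O(\gamma)$ whenever $0\le h\le b$ and $x,x+h\in[0,L]$. A longer increment splits into $\lceil L/b\rceil$ equal parts. Thus any two increments of $p$ over equal lengths differ by $O(\gamma)$.

Subtract from $p$ the affine function that agrees with it at $0$ and $L$. Call the result $\bar p$, and let $\Delta=\sup|\bar p|<\infty$. If $x_0\in\{0,L\}$ is an endpoint nearest to $x$, then $2x-x_0\in[0,L]$ and
$$2\bar p(x)=\bar p(x_0)+\bar p(2x-x_0)+O(\gamma).$$
Since $\bar p(x_0)=0$, we get $2\Delta\le\Delta+O(\gamma)$, so $\Delta=O(\gamma)$. The same argument applies to $q$. Taking $h=\min(L,b)$ above shows that the two slopes differ by $O(\gamma)$.

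If $x_r$ is within $\gamma$ of $x$, comparing row $r$ with the row used for $p(x)$ as in Step 1 gives $p_r=p(x)+O(\gamma)$. The same holds for columns. Hence there are $c$ and $\lambda=O(1)$ such that $\varphi(y_{rs})=c+\lambda y_{rs}+O(\gamma)$ and $p_r-p_{r'}=\lambda(x_r-x_{r'})+O(\gamma)$.

The smallest and largest entries are $O(\gamma)$ and $1-O(\gamma)$, so $c=O(\gamma)$ and $\lambda=1+O(\gamma)$. The entries are $3\gamma$-dense in $[0,1]$, and monotonicity extends the estimate to every $y$. □

**Lemma 6.** *With probability $1-\exp(-\Omega(k^{1/15}))$, the solution found by Algorithm 2 satisfies*
$$\sup_{y\in[0,1]}|\theta(\rho_i(y))-y|=O(\delta)\qquad\text{and}\qquad\max_rp_r-\min_rp_r=L_i+O(\delta).$$

*Proof.* Assume the conclusions of Lemmas 3 and 4. We first exhibit a good feasible solution. Map each report to any value that produces it. Reset this map to $0$ at and below $\min c_{rs}$, and to $1$ at and above $\max c_{rs}$. The reset preserves monotonicity and changes the map by $O(\delta)$. With $p_r=x_r$ and $q_s=e_s$, the objective is $O(\delta)$.

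The optimum is therefore $O(\delta)$. Apply Lemma 5 with $\varphi=\theta\circ\rho_i$ and $\gamma=O(\delta)$. □

**Proof of Theorem 2.** Consider epoch $k$, and partition $[0,1]$ into intervals with lengths between $\delta/4$ and $\delta/2$. By (F2), each agent has a reference item inside every interval, except with probability $\exp(-\Omega(k^{1/6}))$. In that case all the $\rho_i^k$ are $\delta$-fine. They are independent of the items in the ranking phase.

By Lemmas 6 and 2, with probability $1-\exp(-\Omega(k^{1/15}))$, the epoch produces value estimates and weights with error $O(k^{-\kappa})$. Call such an epoch *good*. With probability $1-\exp(-\Omega(T^{1/20}))$, every epoch with $k\ge T^{3/4}$ is good.

On this event, an item allocated differently from the ideal algorithm is of one of three kinds.

1. It belongs to a sampling phase. There are $O(\sqrt T)$ such items.
2. It belongs to an epoch with $k<2T^{3/4}$. There are $O(T^{3/4})$ such items.
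3. It belongs to the ranking phase of a later epoch $k$ and is $Ck^{-\kappa}$-close, for a fixed constant $C$.

Items are of the third kind independently, and their expected number is $O(\sum_kk^{1-\kappa})=O(T^{1-\kappa})$. By Hoeffding's inequality, their number is $O(T^{1-\kappa})$ except with probability $\exp(-\Omega(T^{2/3}))$. Since $\kappa\le1/6$, this proves the first assertion. Lemma 1 with $\gamma=\Theta(T^{-\kappa})$ proves the second.

Each item requires at most two binary searches per agent, and each epoch solves $n$ linear programs and one convex program. □

The failure probabilities are summable, so almost surely the allocation is EF at all but finitely many times.

The dependence of the constants on $D$ is unavoidable. The proof of Theorem 1 shows that, for each large $T$, any algorithm fails with probability at least $1/(n+2)$ on one of $n+1$ instances. Adding a common shock of width $\sigma$ changes the law of $T$ items by only $O(\sigma T)$ in total variation. The time needed must therefore diverge as $\sigma\to0$.

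## 5. Bounded Memory

Algorithm 1 asks each agent to keep $O(\sqrt T)$ reference items. At the price of much longer epochs, the learning can be done with a single item in memory. Further items are needed only to locate a new item on the learned scale.

**Theorem 3.** *For every $M\ge1$, there is an ordinal algorithm with memory size $M$ that uses no information about $D$ and has the following property. In the attribute model with $n\ge3$, it almost surely differs from the ideal algorithm on at most $(C/M+o(1))T$ items, where $C$ depends only on $n$ and $D$. Hence it is EF and $(1-\varepsilon)$-PO with high probability whenever $M\ge M_0(D,\varepsilon)$.*

*Proof.* Use epochs $k=2,3,4,\dots$, and let $\eta=k^{-n-4}$. Items used only for tests are allocated arbitrarily.

*Tuning.* We use the trial procedure of BHP to store an item whose quantile is near a target $u\in[0,1]$. In each of at most $\eta^{-2}$ trials, the agent receives and stores an item, and compares it with the next $\eta^{-3}$ items. We stop when the fraction she finds worse is within $\eta/2$ of $u$.

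Each trial has probability at least $\eta/4$ of drawing a quantile within $\eta/4$ of $u$. By Hoeffding's inequality, all the tests are accurate to $\eta/4$ except with probability $\exp(-\Omega(1/\eta))$. Thus, with probability $1-\exp(-\Omega(1/\eta))$, the stored quantile is within $\eta$ of $u$.

*Learning.* For each $u\in\{0,1/k,\dots,1\}^n$, tune one memory slot of each agent $i$ to $u_i$. Record the fraction of the next $\eta^{-3}$ items that every agent finds worse than her stored item. With probability $1-\exp(-\Omega(1/\eta))$, these fractions estimate
$$H(u)=\Pr[F_i(V_i)\le u_i\text{ for all }i]$$
to within $O(\eta)$ at every grid point.

Let $\rho_i(y)=\max(1,\lceil kF_i(y)\rceil)$. By (F2), these functions are $\delta$-fine for large $k$. Inclusion–exclusion estimates each of the $k^n$ probabilities in the law of $(\rho_i(V_i))_i$ to within $O(\eta)$. Replacing negative estimates by zero and renormalizing gives a law within total variation $O(k^{-4})$ of the true one.

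Draw $k$ synthetic report vectors from this law. They can be coupled with the reports of $k$ independent items, with failure probability $O(k^{-3})$. Run Algorithm 2 on them and fit weights $\hat w$. By Lemmas 6 and 2, the maps $\theta_i$ and the weights have error $O(\delta)$, except with probability summable in $k$.

*Allocation.* For $h=1,\dots,M$, choose a report $c$ with $\theta_i(c)$ nearest to $h/(M+1)$, and tune agent $i$'s $h$-th slot to quantile $c/k$. By (F2), the stored item has value $h/(M+1)+O(\delta)$.

For each of the next $k^{6n+21}$ items, let $\hat v_i$ be the number of stored items that agent $i$ likes less, divided by $M+1$. This estimate has error at most $1/(M+1)+O(\delta)$. Give the item to an agent maximizing $\hat w_i\hat v_i$.

Tuning and learning use $O(k^{6n+20})$ items in epoch $k$ for fixed $M$, and hence $o(T)$ items overall. By the Borel–Cantelli lemma, all but finitely many epochs succeed. Eventually, the remaining disagreements occur only on $O(1/M)$-close items. The strong law of large numbers and Lemma 1 complete the proof. □

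### 5.1. One Item of Memory in the Common-Noise Model

BHP ask whether a memory of one item permits a constant approximation to welfare in their common-noise model. Their fixed quantile threshold fails there, and the alternatives they consider require knowledge of the distribution. The function $H$ estimated above is enough to implement the median rule of Samuel-Cahn (1984).

**Theorem 4.** *Let $n\ge2$. Suppose values are nonnegative and equal a common value plus independent, identically distributed noise, each with interval support and a density bounded between positive constants. There is an ordinal algorithm with memory size one, using no information about $D$, that is EF and a $1/3-\varepsilon$ approximation to welfare with high probability, for all $\varepsilon>0$.*

*Proof.* Let $\tau$ be the median of $\max_iV_i$. Consider the rule that chooses uniformly among agents with $V_i\ge\tau$, or among all agents if there are none. Let $\pi_i$ be agent $i$'s probability of being chosen, given $V$. By symmetry,
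$$\mathbb E[V_i(\pi_i-\pi_j)]=\tfrac12\mathbb E[(V_i-V_j)(\pi_i-\pi_j)]>0,$$
because the product is nonnegative and $V_i>\tau>V_j$ has positive probability. The rule is therefore EF by a margin linear in $T$.

Subtracting the lowest possible value from all values can only lower the welfare ratio. So assume that $V_i=S+E_i$ with $S,E_i\ge0$, and let $W$ be the recipient's expected value. Clearly $W\ge\mathbb E[S]$. Since $E_i$ is independent of the other agents' values, we also have
$$W\ge\frac\tau2+\sum_i\mathbb E[(E_i-\tau)_+]\,\Pr\Big[\max_{j\ne i}V_j<\tau\Big]\ge\frac12\,\mathbb E\big[\max_iE_i\big].$$
Hence $3W\ge\mathbb E[\max_iV_i]$.

The function $u\mapsto H(u,\dots,u)$ is continuous and strictly increasing, and equals $1/2$ at the quantile of $\tau$. Use the epochs and the estimates of $H$ from Theorem 3. Tune every agent to the grid point $u$ whose estimate of $H(u,\dots,u)$ is nearest to $1/2$, and use the stored items as thresholds. Almost surely these thresholds converge to $\tau$. With coupled random choices, the algorithm then differs from the rule on $o(T)$ items, and the law of large numbers gives both guarantees. □

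## 6. Values Bounded Away from Zero

Adding a constant to one agent's values changes no comparison. After such a shift, Algorithm 2 still recovers her values up to a positive affine map. This is not enough for Pareto efficiency.

**Theorem 5.** *Fix a distribution in the attribute model with $n\ge2$. There is an $\varepsilon>0$ such that no ordinal algorithm is EF and $(1-\varepsilon)$-PO with high probability for all the shifted values $V_i+o_i$ with $o_1,\dots,o_n\ge0$.*

*Proof.* Couple the runs for all shifts so that they produce one allocation $A$. Let $K$ be a large constant. Envy-freeness when every $o_i=K$ forces $|A_i|\le(1+1/K)T/n$ for all $i$.

Let $\tau_i$ be the $(1-1/n)$-quantile of $V_i$, and let $u_i=\tau_i/n+\mathbb E[(V_i-\tau_i)_+]$. In unshifted values, agent $i$'s best $T/n$ items are worth $(u_i+o(1))T$, and
$$v_i(A_i)\le\tau_i|A_i|+\sum_{t\in A_i}(v_{i,t}-\tau_i)_+ .$$
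A constant fraction of items have $V_i>(1+\tau_i)/2$ for both $i=1$ and $i=2$. One of these two agents misses at least half of them. Hence there is a $c\in(0,1/n)$, independent of $K$, such that with high probability some $i\in\{1,2\}$ has $v_i(A_i)\le(u_i-c+1/K)T$.

Consider the instance with $o_i=0$ and all other shifts equal to $K$. Give agent $i$ her best $(1/n-c/2)T$ items, which are worth at least $(u_i-c/2-o(1))T$, and divide the rest evenly. Every other agent receives $(1/n+\Omega(c))T$ items, each worth between $K$ and $K+1$. For large $K$, all agents improve by a factor $1+\Omega(c)$. The algorithm therefore fails on one of these two instances with probability bounded away from zero. □

The difficulty does not arise if the common component is multiplicative. In the **size model**, $V_i=QX_i$. The hidden size $Q$ takes values in $[Q_{\min},Q_{\max}]$, where $0<Q_{\min}<Q_{\max}$, and its density is bounded below by a positive constant there. The vector $X$ of per-unit values is independent of $Q$ and is regular on an arbitrary box in $(0,\infty)^n$.

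**Theorem 6.** *In the size model with $n\ge3$, there is an ordinal algorithm that is told only the ratio $Q_{\max}/Q_{\min}$ and satisfies assertions 1 and 2 of Theorem 2, with the same probability and with $\kappa=1/6$.*

*Proof.* Scale each $V_i$ to have maximum $1$. Let $R_i$ be the length of the range of $\log V_i$, and let $\lambda=\log(Q_{\max}/Q_{\min})$. The variables $Y_i=1+(\log V_i)/R_i$ induce the same comparisons as the $V_i$. They follow the attribute model with $d=1$, $Z=\log(Q/Q_{\min})/\lambda$, and $L_i=\lambda/R_i$.

By Lemma 6, Algorithm 2 estimates both $Y_i$ and $L_i$ to within $O(\delta)$. Substituting these estimates into
$$V_i=\exp\big(\lambda(Y_i-1)/L_i\big)$$
estimates $V_i$ to within $O(\delta)$. Use these value estimates in Algorithm 1, allocating arbitrarily if an estimate of $L_i$ is zero. Since $V$ has a bounded density, Lemmas 1 and 2 apply, and the proof of Theorem 2 is unchanged. □

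## 7. Conclusion

Among nonidentical agents, the cost of using comparisons in place of values depends sharply on how the values are generated. Over all positive Lipschitz densities, it is as large as envy-freeness allows. In the attribute model with at least three agents, it vanishes, because the disagreements between two agents calibrate the scale of a third.

Several questions remain. Our calibration does not cover two agents, and we do not claim that its rate is optimal. It relies on items near the boundary of the support and on exact independence of the common component. A method that uses typical items and tolerates approximate independence would be better suited to practical horizons. Finally, each agent's scale is inferred partly from the reports of others, which raises incentive questions that we have not addressed.
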